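# An Origin-Based Algorithm for Traffic Assignment with Monotone Asymmetric Costs

Claude

*Autonomous unpublished manuscript*

We present an origin-based algorithm for the fixed-demand traffic assignment problem that converges for all continuous, strictly positive, monotone link costs. The costs may be nonseparable and asymmetric. Every solution is acyclic by origin and is described by approach proportions. The route flows converge to a single limit, the entropy-maximizing (most likely) equilibrium. For Lipschitz costs, an average excess cost of $\epsilon$ is reached in $O(\epsilon^{-1}\log\epsilon^{-1})$ network loadings as $\epsilon\to0$. If the costs also satisfy a growth condition, which covers strongly monotone costs and BPR functions, the route flows converge linearly, even at degenerate equilibria. Two affine examples show that Bar-Gera's original algorithm does not extend to this setting. It cycles on a strongly monotone problem, and on a monotone problem no choice of step sizes makes it converge.

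## Introduction

Origin-based algorithms give the detail of route flows without storing routes. They confine the flow of each origin to an acyclic subnetwork, where it can be processed by passes over the nodes in topological order. Bar-Gera (2002, Theorem 2 and its extension to several origins) proved that all limit points of his algorithm are user equilibria when link costs are separable, nondecreasing, strictly positive, and continuously differentiable.

That theorem leaves three questions open. The first concerns nonseparable asymmetric costs, which arise at junctions and between vehicle classes. Bar-Gera noted that his algorithm can be run with such costs, but gave no guarantee for them. The second is whether the route flows converge, and to which of the many equilibria. The third is the rate of convergence.

We answer these questions for a new algorithm that uses the same representation of solutions. Throughout, O-D flows are fixed and link costs are continuous, strictly positive, and monotone.

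1. The route flows converge to the most likely equilibrium (Theorem 1).
2. For Lipschitz costs, the number of network loadings needed for a small average excess cost $\epsilon$ is of order $\epsilon^{-1}\log\epsilon^{-1}$. The leading factor is polynomial in the network size and the Lipschitz constant (Theorem 2).
3. For Lipschitz costs that satisfy a growth condition, the equilibrium routes are identified after finitely many iterations and the route flows converge linearly. Strict complementarity is not required (Theorem 3).

The first two results cover every problem in Bar-Gera's theorem. The third covers strongly monotone costs, and BPR functions with or without monotone interactions. The algorithm is the same in all three cases and needs no constants of the cost functions. A change of algorithm is necessary, because the original one fails for monotone costs (Theorem 4).

Section 1 states the problem and §2 reviews earlier work. The algorithm is outlined in §3. Section 4 describes solutions by link weights, and §5 gives the formal definition and the convergence theorems. The examples are in §6, and conclusions are in §7. The longer proofs are in the Appendix.

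## 1. Definitions and Problem Statement

The network $G=\{N,A\}$ is a strongly connected directed graph. Link $a$ has tail $a_t$ and head $a_h$, and is called an *approach* to $a_h$. The set of origins is $N_o$. We consider only O-D pairs with $p\ne q$ and demand $d_{pq}>0$, and choose the unit of flow so that $\sum d_{pq}=1$.

Let $R_{pq}$ be the set of simple routes from $p$ to $q$, and let $R$ be the union of these sets. The feasible set $H$ consists of the vectors $\mathbf h\ge0$ with $\sum_{r\in R_{pq}}h_r=d_{pq}$. The flow from origin $p$ on link $a$ is $f_{ap}(\mathbf h)$, and $\mathbf f(\mathbf h)$ is the vector of total link flows. A solution is *acyclic by origin* if the links used by each origin contain no directed cycle.

For a vector $\mathbf y$ indexed by links, write $y_r=\sum_{a\subseteq r}y_a$. Link costs are $\mathbf t(\mathbf f)$, and route costs are $c_r(\mathbf h)=\sum_{a\subseteq r}t_a(\mathbf f(\mathbf h))$. Our standing assumption is that on $\mathbf f(H)$ the map $\mathbf t$ is continuous, strictly positive, and *monotone*:

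$$(\mathbf t(\mathbf f)-\mathbf t(\mathbf f'))\cdot(\mathbf f-\mathbf f')\ge0. \tag{1}$$

The *average excess cost* of a solution is

$$\Gamma(\mathbf h)=\max_{\mathbf h'\in H}\mathbf c(\mathbf h)\cdot(\mathbf h-\mathbf h').$$

The traffic assignment problem (TAP) is to find a point of the equilibrium set $H^*=\{\mathbf h\in H:\Gamma(\mathbf h)=0\}$. For a continuous monotone map on a compact convex set, this solution set is nonempty, compact, and convex (Facchinei and Pang 2003, Chapter 2). By (1),

$$\mathbf c(\mathbf h)\cdot(\mathbf h-\mathbf h')\ge0\qquad\forall\,\mathbf h\in H,\ \mathbf h'\in H^*. \tag{2}$$

The negative entropy of a solution is $E(\mathbf h)=\sum_{pq}\sum_{r\in R_{pq}}h_r\ln(h_r/d_{pq})$. It is continuous and strictly convex, so it has a unique minimizer $\mathbf h^*$ on $H^*$. This is the *most likely* equilibrium (Rossi et al. 1989). Let $S^*$ be the set of routes that it uses.

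**Lemma 1.** *Every equilibrium uses only routes of $S^*$.*

*Proof.* If $\mathbf h\in H^*$ uses another route, the derivative of $E$ at $\mathbf h^*$ in the direction $\mathbf h-\mathbf h^*$ is $-\infty$. Since $H^*$ is convex, this contradicts the choice of $\mathbf h^*$. □

The analysis uses the constants

$$\ell=|N|,\qquad \Omega=\ln\max_{pq}|R_{pq}|,\qquad t_{\min}=\min_{a,\mathbf f}t_a(\mathbf f),\qquad C=\sqrt\ell\,\max_{\mathbf f}\|\mathbf t(\mathbf f)\|_2,$$

where $\mathbf f$ ranges over $\mathbf f(H)$. A simple route is determined by its set of links, so $\Omega\le|A|\ln2$. Also $-\Omega\le E\le0$. A route has fewer than $\ell$ links, and therefore

$$|y_r|\le\sqrt\ell\,\|\mathbf y\|_2,\qquad \|\mathbf f(\mathbf h)-\mathbf f(\mathbf h')\|_2\le\sqrt\ell\,\|\mathbf h-\mathbf h'\|_1. \tag{3}$$

In particular, all route costs lie in $[0,C]$.

Solutions are probability vectors, so their relative entropy satisfies Pinsker's inequality:

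$$D(\mathbf h,\mathbf u)=\sum_rh_r\ln\frac{h_r}{u_r}\ge\tfrac12\|\mathbf h-\mathbf u\|_1^2. \tag{4}$$

If $\mathbf h,\mathbf z,\mathbf u\in H$ and $\mathbf u$ is positive on the routes used by $\mathbf h$ or $\mathbf z$, direct expansion gives

$$(\mathbf h-\mathbf z)\cdot\ln\mathbf u=E(\mathbf h)-E(\mathbf z)-D(\mathbf h,\mathbf u)+D(\mathbf z,\mathbf u). \tag{5}$$

We often use the fact that a term depending only on the O-D pair has zero product with a difference of two feasible solutions.

## 2. Review of Related Algorithms

Acyclic subnetworks with flow proportions were introduced for data networks by Gallager (1977). Following Bar-Gera (2002), related methods for TAP were developed by Dial (2006), Nie (2010), and Gentile (2014). Patil (2023) studies such methods under symmetric link interactions. The convergence proofs known to us for this family rely on descent of an objective function, which does not exist for asymmetric costs.

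Asymmetric problems are usually solved as variational inequalities. Bertsekas and Gafni (1982) proved linear convergence of a route-based projection method for strongly monotone Lipschitz link costs. For monotone Lipschitz problems, Cai and Zheng (2023) obtain a gap of order $1/k$ after $k$ Euclidean projections. This is better than Theorem 2 by a logarithm, but each projection requires either explicit routes or the solution of a quadratic network flow problem. Cutting-plane methods need a number of steps that is polynomial in the dimension and in $\log\epsilon^{-1}$ (Nemirovski et al. 2010). None of these methods is designed to maintain acyclic solutions or to select the most likely equilibrium. Yao and Zhang (2026) treat asymmetric costs without routes, for an equilibrium with perturbed utilities.

Most likely route flows are commonly computed after or alongside an equilibrium assignment (Larsson et al. 2001, Bar-Gera 2006, 2010, Xie and Nie 2019). Proportionality between paired segments, on which several of these methods rest, is not sufficient for maximum entropy (Bar-Gera 2006, Borchers et al. 2015). The closest work on TAP is that of Li et al. (2024). They show that a logit model driven by cumulative costs reaches the most likely equilibrium for continuously differentiable, strictly monotone costs, and their algorithm stores routes. They also discuss the classical fact that logit equilibria tend to the most likely equilibrium as the dispersion vanishes (Fisk 1980, Larsson et al. 2001). They name route enumeration and the choice of the dispersion as the obstacles to using this fact.

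Several of our ingredients are known. The network loading is that of Dial (1971). The basic step is the entropy-regularized extragradient step that Cen et al. (2021) analyze for matrix games. It is a variant of the mirror-prox method of Nemirovski (2004), and our step test is in the style of Khobotov (1987). Vu et al. (2021) use exponential weights on acyclic networks with separable costs. For mean-field games, Bayraktar et al. (2026) select equilibria by vanishing entropy regularization. The preprint arXiv:2612.31259 obtains convergence of mirror-prox to a maximum-entropy equilibrium in episodic games, with geometric rates under a full-support condition. Linear convergence from error bounds follows Tseng (1995), and identification by a slowly vanishing threshold follows Facchinei et al. (1998).

What we add is a convergence proof in which the acyclic subnetworks may change at every step, on a network that has cycles, with no objective function and no given route set. We also remove the need for strict complementarity in the linear rate. To our knowledge, Theorem 1 is the first convergence theorem for an origin-based algorithm under general monotone costs. We also know of no earlier linear rate for the most likely route flows on general networks that allows degenerate equilibria.

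## 3. Algorithm Overview

The algorithm maintains one vector $\mathbf y$ of link weights, shared by all origins. Given an acyclic subnetwork for each origin, the weights determine approach proportions, and these determine the flows. We call this computation a *loading*. In an *efficient loading*, the subnetwork $A_p(\mathbf y)$ of origin $p$ consists of the links that lead away from $p$ in terms of minimum route weight. A *trial step* uses two loadings to propose new weights. If the proposal is rejected, the step size $\eta$ is halved. Loadings are defined in §4 and trial steps in §5.

**Figure 1. The Algorithm**

*Initialization.* Set $\eta=1$, and let $\mathbf h^0$ be an all-or-nothing assignment on trees.

*Main loop.* For $n=1,2,\dots$, set $\theta=2^n$ and $\mathbf y=\theta\,\mathbf t(\mathbf f(\mathbf h^{n-1}))$, and do the following.

1. *Search phase.* Perform trial steps with efficient loading, $\lambda=\eta/\theta$, and $\delta=\theta^{-6}$. Stop when the values of $\lambda$ in the accepted steps of this phase sum to at least $6\ln\theta$. Let $K_n$ be the number of these accepted steps, and let $\bar{\mathbf h}^n$ be the efficient loading of $\mathbf y$.
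2. *Update restricting subnetworks.* For each origin $p$ and node $j\ne p$, keep the approaches $a\in A_p(\mathbf y)$ to $j$ with $f_{ap}(\bar{\mathbf h}^n)\ge1/n$. If there are none, keep one approach to $j$ in $A_p(\mathbf y)$ of largest flow.
3. *Inner iterations.* Perform $K_n$ trial steps, accepted or not, with loading on the kept subnetworks and $\lambda=\delta=0$. Let $\tilde{\mathbf h}^n$ be the loading of the final $\mathbf y$ on these subnetworks.
4. *Choose the solution.* Set $\mathbf h^n=\tilde{\mathbf h}^n$ if $\Gamma(\tilde{\mathbf h}^n)\le1/\theta$. Otherwise set $\mathbf h^n=\bar{\mathbf h}^n$.

Efficient loading is discontinuous, because links enter and leave the subnetworks abruptly. However, the weights in the search phase are of order $\theta$, so a route that contains an inefficient link would receive a logit share that is exponentially small in $\theta$. The search phase therefore behaves like a smooth method on the set of all simple routes, and no cycles ever have to be removed.

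The search phase alone leaves small residual flows on routes that no equilibrium uses. Under the growth condition, step 2 eventually removes exactly these routes. The inner iterations then face a problem with an interior solution, which they solve at a linear rate.

## 4. Reformulation by Link Weights

Let $S\subseteq R$ contain at least one route for every O-D pair. The *logit flows* $\Lambda^S(\mathbf y)\in H$ vanish outside $S$ and satisfy

$$\Lambda^S_r(\mathbf y)=d_{pq}\,\frac{e^{-y_r}}{\sum_{s\in S\cap R_{pq}}e^{-y_s}}\qquad\forall\,r\in S\cap R_{pq}. \tag{6}$$

A *restricting subnetwork* for origin $p$ is an acyclic set $A_p\subseteq A$ that contains a route from $p$ to every node. Given one for each origin, define labels and approach proportions in ascending topological order by $\pi_p=0$ and

$$e^{-\pi_j}=\sum_{a\in A_p:\,a_h=j}e^{-\pi_{a_t}-y_a},\qquad \alpha_a=e^{\pi_{a_h}-\pi_{a_t}-y_a}. \tag{7}$$

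Then compute node flows and link flows in descending order by

$$g_j=d_{pj}+\sum_{a\in A_p:\,a_t=j}f_{ap},\qquad f_{ap}=\alpha_a\,g_{a_h}, \tag{8}$$

where $d_{pj}=0$ if $j$ is not a destination of $p$.

**Lemma 2** (Dial 1971)**.** *Let $S$ be the set of routes that lie in the restricting subnetwork of their origin. Then $\Lambda_r^S(\mathbf y)=d_{pq}\prod_{a\subseteq r}\alpha_a$ for $r\in S\cap R_{pq}$, and (8) gives the origin-based link flows of $\Lambda^S(\mathbf y)$.*

*Proof.* By induction, $e^{-\pi_j}$ is the sum of $e^{-y_r}$ over the routes from $p$ to $j$ in $A_p$. The product of the proportions along $r$ telescopes to $e^{\pi_q-y_r}$, which gives (6). The proportions at each node other than $p$ sum to one. For route flows of this product form, (8) is Equations (5) and (14) of Bar-Gera (2002). □

For $\mathbf y>0$, let $w_j$ be the minimum weight of a route from $p$ to $j$, and put

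$$A_p(\mathbf y)=\{[i,j]\in A:w_i<w_j\}.$$

This set is acyclic and contains all routes of minimum weight, so it is a restricting subnetwork. The efficient loading $\Lambda^{\rm eff}(\mathbf y)$ is the loading on these subnetworks. The subnetworks kept in step 2 of Figure 1 are also restricting, since they are acyclic and every node other than the origin keeps an approach.

**Lemma 3.** *If $y_a\ge\tau>0$ for all links, then $\|\Lambda^{\rm eff}(\mathbf y)-\Lambda^R(\mathbf y)\|_1\le2e^{\Omega-\tau}$.*

*Proof.* The reduced weight $y_{[i,j]}+w_i-w_j$ is nonnegative on every link, and is at least $\tau$ on links outside $A_p(\mathbf y)$. Its sum along $r\in R_{pq}$ is $y_r-w_q$. Hence a route that leaves $A_p(\mathbf y)$ has $\Lambda^R_r(\mathbf y)\le d_{pq}e^{-\tau}$, and all such routes together carry at most $e^{\Omega-\tau}$. Efficient loading deletes this flow and adds the same amount to the remaining routes. □

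The search phase approximates a logit equilibrium on all simple routes, that is, a solution of $\mathbf z^\theta=\Lambda^R(\theta\,\mathbf t(\mathbf f(\mathbf z^\theta)))$. One exists by Brouwer's theorem, and we fix one for each $\theta>0$. The following properties are standard for separable costs. Their proof needs only monotonicity.

**Lemma 4.** *$\Gamma(\mathbf z^\theta)\le\Omega/\theta$, and $\mathbf z^\theta\to\mathbf h^*$ as $\theta\to\infty$.*

*Proof.* Write $\mathbf z=\mathbf z^\theta$. Up to O-D terms, $\ln\mathbf z=-\theta\mathbf c(\mathbf z)$. By (5), for every $\mathbf h\in H$,

$$\theta\,\mathbf c(\mathbf z)\cdot(\mathbf z-\mathbf h)=E(\mathbf h)-E(\mathbf z)-D(\mathbf h,\mathbf z)\le E(\mathbf h)-E(\mathbf z)\le\Omega. \tag{9}$$

This proves the first claim. For $\mathbf h=\mathbf h^*$ the left side is nonnegative by (2), so $E(\mathbf z)\le E(\mathbf h^*)$. By continuity, every limit point of $\mathbf z^\theta$ is an equilibrium at which $E$ is at most $E(\mathbf h^*)$. The only such point is $\mathbf h^*$. □

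## 5. The Algorithm

Let $\Phi$ be the loading in use. A *trial step* with parameters $\lambda\in[0,\frac12]$ and $\delta\ge0$ computes

$$\begin{aligned}\mathbf h&=\Phi(\mathbf y), &\hat{\mathbf y}&=(1-\lambda)\mathbf y+\eta\,\mathbf t(\mathbf f),\\ \hat{\mathbf h}&=\Phi(\hat{\mathbf y}), &\mathbf y^+&=(1-\lambda)\mathbf y+\eta\,\mathbf t(\hat{\mathbf f}),\end{aligned} \tag{10}$$

where $\mathbf f=\mathbf f(\mathbf h)$ and $\hat{\mathbf f}=\mathbf f(\hat{\mathbf h})$. The step is accepted if

$$2\ell\eta\,\|\mathbf t(\hat{\mathbf f})-\mathbf t(\mathbf f)\|_2\le\|\hat{\mathbf f}-\mathbf f\|_2+\delta. \tag{11}$$

An accepted step replaces $\mathbf y$ by $\mathbf y^+$. A rejected step leaves $\mathbf y$ unchanged and halves $\eta$. This completes the definition of the algorithm in Figure 1.

Route flows appear only in the analysis. An efficient loading takes $O(|A|+|N|\log|N|)$ operations per origin, and a loading on given subnetworks takes $O(|A|)$. We assume exact arithmetic, including exponentials and logarithms. The shortest route computation for $\Gamma$ is counted as one loading, and each loading is followed by at most one evaluation of $\mathbf t$.

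The next lemma compares a trial step with the same step taken with exact logit flows. It adapts the argument of Cen et al. (2021) to inexact loadings. The error term is proportional to $\eta$, which allows us to treat costs that are merely continuous.

**Lemma 5.** *Consider an accepted step and a route set $S$ as in (6). Put $\mathbf u=\Lambda^S(\mathbf y)$, $\hat{\mathbf u}=\Lambda^S(\hat{\mathbf y})$, and $\mathbf u^+=\Lambda^S(\mathbf y^+)$. Suppose that $\|\mathbf h-\mathbf u\|_1\le\xi$ and $\|\hat{\mathbf h}-\hat{\mathbf u}\|_1\le\xi$. Then every $\mathbf z\in H$ that uses only routes of $S$ satisfies*

$$\begin{aligned}D(\mathbf z,\mathbf u^+)\le{}&(1-\lambda)D(\mathbf z,\mathbf u)-\tfrac18\|\hat{\mathbf u}-\mathbf u\|_1^2-\eta\,\mathbf c(\hat{\mathbf h})\cdot(\hat{\mathbf u}-\mathbf z)\\&-\lambda\big(E(\hat{\mathbf u})-E(\mathbf z)\big)+\eta C(2\xi+\delta).\end{aligned} \tag{12}$$

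*Proof.* See Appendix. □

**Lemma 6.** *Every search phase is well defined and finite. If $\theta=2^n$ satisfies*

$$\theta\,t_{\min}\ge\Omega+6\ln\theta+1, \tag{13}$$

*then, with $B_0=\max\{1,\Omega,C\}$,*

$$\|\bar{\mathbf h}^n-\mathbf z^\theta\|_1\le4\sqrt{B_0}\;\theta^{-5/2}. \tag{14}$$

*Proof.* In the search phase $\lambda=\eta/\theta\le\frac12$. By (10), the vectors $\mathbf y/\theta$ and $\hat{\mathbf y}/\theta$ are always convex combinations of cost vectors. Their components are therefore at least $t_{\min}$, and their route sums are at most $C$. Test (11) holds whenever $4\sqrt\ell\,C\eta\le\delta$. So the phase has finitely many rejections, after which $\lambda$ is constant, and the phase ends.

Assume (13). By Lemma 3, we may apply Lemma 5 with $S=R$ and $\xi=\delta=\theta^{-6}$. Take $\mathbf z=\mathbf z^\theta$. By (9), $E(\hat{\mathbf u})-E(\mathbf z)\ge-\theta\,\mathbf c(\mathbf z)\cdot(\hat{\mathbf u}-\mathbf z)$. The third and fourth terms on the right of (12) therefore sum to at most

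$$-\eta\big(\mathbf c(\hat{\mathbf h})-\mathbf c(\mathbf z)\big)\cdot(\hat{\mathbf u}-\mathbf z)\le-\eta\big(\mathbf c(\hat{\mathbf h})-\mathbf c(\mathbf z)\big)\cdot(\hat{\mathbf u}-\hat{\mathbf h})\le\eta C\xi,$$

where the first inequality is (1) applied to $\hat{\mathbf h}$ and $\mathbf z$. Since $\eta=\lambda\theta$,

$$D(\mathbf z,\mathbf u^+)\le(1-\lambda)D(\mathbf z,\mathbf u)+\lambda\cdot4C\theta^{-5}.$$

At the start of the phase, $D(\mathbf z,\mathbf u)\le\max_r\ln(d_{pq}/u_r)\le\Omega+\theta C$. By the stopping rule, the product of the factors $1-\lambda$ is at most $\theta^{-6}$. At the end of the phase, therefore,

$$D(\mathbf z,\mathbf u)\le\theta^{-6}(\Omega+\theta C)+4C\theta^{-5}\le6B_0\theta^{-5}.$$

By (4) and Lemma 3, $\|\bar{\mathbf h}^n-\mathbf z\|_1\le\sqrt{12B_0}\,\theta^{-5/2}+\theta^{-6}$, which implies (14). □

**Theorem 1.** *Let the link costs be continuous, strictly positive, and monotone. Then every solution computed by the algorithm is feasible and acyclic by origin, and $\mathbf h^n$ converges to the most likely equilibrium $\mathbf h^*$.*

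*Proof.* See Appendix. □

The costs are *Lipschitz* with constant $L$ if $\|\mathbf t(\mathbf f)-\mathbf t(\mathbf f')\|_2\le L\|\mathbf f-\mathbf f'\|_2$ on $\mathbf f(H)$. Continuously differentiable costs have this property.

**Theorem 2.** *Suppose in addition that the costs are Lipschitz with constant $L$, and put $B=\max\{1,\Omega,C+2\ell L\}$. If $\theta=2^n$ satisfies (13) and $\theta\ge3B$, then*

$$\Gamma(\mathbf h^n)\le(\Omega+1)/\theta.$$

*The first $n$ main iterations use $O((1+\ell L)\,\theta\log\theta)$ loadings, with an absolute implied constant. Hence, for all sufficiently small $\epsilon$, an average excess cost of at most $\epsilon$ is reached within*

$$O\!\left((1+\ell L)\,\frac{\Omega+1}{\epsilon}\,\log\frac{\Omega+1}{\epsilon}\right)$$

*loadings.*

*Proof.* See Appendix. □

For the linear rate, write $\mathbf f^*=\mathbf f(\mathbf h^*)$ and $\mathbf t^*=\mathbf t(\mathbf f^*)$. The *growth condition* has two parts. First, there is a set $A_1\subseteq A$ such that links outside $A_1$ have constant costs and $\mathbf t$ depends only on the flows in $A_1$. The choice $A_1=A$ is allowed. Second, there are $m>0$ and $\gamma\ge2$ such that, for all $\mathbf f\in\mathbf f(H)$,

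$$(\mathbf t(\mathbf f)-\mathbf t^*)\cdot(\mathbf f-\mathbf f^*)\ge m\sum_{a\in A_1:\,f_a^*>0}(f_a-f_a^*)^2+m\sum_{a\in A_1:\,f_a^*=0}f_a^{\gamma}. \tag{15}$$

Strongly monotone costs satisfy (15) with $A_1=A$ and $\gamma=2$. BPR functions $t_a=t_a^0+b_af_a^{k_a}$, with $t_a^0>0$, $b_a\ge0$, and $k_a\ge1$, satisfy it with $A_1=\{a:b_a>0\}$ and $\gamma=1+\max k_a$. This follows from $f_a\le1$ and the inequality $(x^k-x_0^k)(x-x_0)\ge x_0^{k-1}(x-x_0)^2$ for $x,x_0\ge0$. These bounds hold at any feasible $\mathbf f^*$, so the condition also holds when a monotone interaction among the links of $A_1$ is added.

**Theorem 3.** *Suppose that the costs are strictly positive, monotone, and Lipschitz, and satisfy the growth condition. Then for all large $n$, the routes in the subnetworks kept in step 2 are exactly those of $S^*$. Moreover, there are constants $M,\rho>0$, depending on the problem, with the following property. If $n$ is the last main iteration completed within the first $k$ loadings, then*

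$$\|\mathbf h^n-\mathbf h^*\|_1\le Me^{-\rho k},\qquad\Gamma(\mathbf h^n)\le Me^{-\rho k}.$$

*Proof.* See Appendix. □

Theorem 3 allows routes of minimum cost that no equilibrium uses. It also allows the equilibrium route flows and origin-based link flows to be nonunique.

## 6. Behavior of the Original Algorithm

Our examples have the rock-paper-scissors structure familiar from game dynamics. The network has nodes $p,1,2,3,q$, links $[p,i]$ and $[i,q]$ for $i=1,2,3$, and a return link $[q,p]$. To simplify the arithmetic, the demand from $p$ to $q$ is 13 rather than 1. Let $x_i$ be the flow through node $i$. Link $[i,q]$ costs $1+\varphi_i(\mathbf x)$, where

$$\varphi_i(\mathbf x)=x_i+\beta x_{i+1}$$

with indices modulo 3 and $0\le\beta\le2$. All other links cost 1.

A change $\Delta\mathbf x$ with zero sum satisfies $\Delta\mathbf x\cdot\Delta\boldsymbol\varphi=(1-\beta/2)\|\Delta\mathbf x\|_2^2$. So the costs are monotone, and strongly monotone for $\beta<2$. The linear map $\boldsymbol\varphi$ is nonsingular, so the three routes have equal costs only at $\bar{\mathbf x}=(13/3,13/3,13/3)$. This is the only equilibrium. Indeed, any equilibrium $\mathbf x$ has $\boldsymbol\varphi(\mathbf x)\cdot\bar{\mathbf x}=\boldsymbol\varphi(\mathbf x)\cdot\mathbf x$ by (2), which forces equal costs.

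We apply the algorithm of Bar-Gera (2002) with $t'_a=\partial t_a/\partial f_a$ and his small constant $\epsilon_\nu\le2$. The maximum cost label equals 1 at nodes $1,2,3$ and is larger at $q$. Every subnetwork update therefore yields the six forward links. By his Equations (35) and (36), a flow update with step size $\lambda$ moves

$$\min\{x_i,\ \lambda(\varphi_i-\varphi_b)/2\}$$

from each route $i\ne b$ to a cheapest route $b$. His rule takes the first $\lambda\in\{1,\frac12,\dots\}$ for which the social pressure $-\Delta\mathbf x\cdot\boldsymbol\varphi(\mathbf x+\Delta\mathbf x)$ is positive.

**Theorem 4.** *(a) For $\beta=3/2$, the original algorithm, started from an all-or-nothing assignment, approaches a cycle of period six that does not contain the equilibrium.*

*(b) For $\beta=2$, any start $\mathbf x^0\ne\bar{\mathbf x}$, and any sequence of positive step sizes, the equilibrium is not a limit point of the original algorithm.*

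*Proof.* (a) At $(s,13-s,0)$ we have $\boldsymbol\varphi=(19.5-s/2,\ 13-s,\ 3s/2)$. By symmetry we may start at $s=13$, and a full step gives $s=6.5$.

Now let $6.5\le s\le7$. Route 2 is cheapest, and a full step gives $(s',13-s',0)$ with $s'=(3s-13)/4\in[1.625,2]$. At this point route 3 is cheapest. A full step empties route 1 and gives $(0,s'',13-s'')$ with $s''=6.5+s'/4\in[6.5,7]$.

After each of these steps, the route that received flow is still strictly cheaper than the routes that lost flow. So $\lambda=1$ is always accepted. Two steps thus rotate the routes and replace $s$ by $(91+3s)/16$. This map is a contraction with fixed point 7. The limiting cycle consists of $(7,6,0)$, $(2,11,0)$, and their rotations.

(b) We use $V(\mathbf x)=\sum_i(\varphi_i-\min_j\varphi_j)^2$, a function similar to that of Smith (1984). It is continuous and vanishes only at $\bar{\mathbf x}$.

Suppose a step leads from $\mathbf x$ to a point $\mathbf x^+$ with three positive components. Then no shift was truncated. With $v_i=\varphi_i(\mathbf x)-\varphi_b(\mathbf x)\ge0$, we get

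$$\sum_iv_i(\Delta\varphi_i-\Delta\varphi_b)=-\frac2\lambda\,\Delta\mathbf x\cdot\Delta\boldsymbol\varphi=0.$$

Put $v_i^+=\varphi_i(\mathbf x^+)-\min_j\varphi_j(\mathbf x^+)$. Then $v_i^+\ge v_i+\Delta\varphi_i-\Delta\varphi_b$, and so

$$V(\mathbf x^+)\ge V(\mathbf x)+2\sum_iv_i(v_i^+-v_i)\ge V(\mathbf x).$$

By induction, $V$ never falls below the smaller of $V(\mathbf x^0)$ and its minimum over solutions with an empty route. Both numbers are positive. □

Theorems 1 and 2 apply to both examples. Theorem 3 applies to the first.

## 7. Conclusions and Future Research

Origin-based assignment with acyclic solutions does not need an objective function. For continuous, strictly positive, monotone costs, it can be made to converge to the most likely equilibrium. For Lipschitz costs there is an explicit bound on the work, and under the growth condition the convergence is linear. These guarantees belong to the new algorithm, and Theorem 4 shows that the original flow shifts cannot provide them.

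Our results are theoretical. We have not tested the algorithm on road networks, and its parameters were chosen to keep the proofs short. The constants in Theorem 3 depend on quantities such as the smallest positive route flow of $\mathbf h^*$, and we claim no polynomial bound on them. It remains open whether the logarithm in Theorem 2 can be removed with the same work per loading. It would also be useful to treat links of zero cost, where both Lemma 3 and the acyclicity of $\mathbf h^*$ can fail.

## Appendix

**Proof of Lemma 5.** On $S$, and up to O-D terms, (10) gives

$$\ln\mathbf u^+-(1-\lambda)\ln\mathbf u=-\eta\,\mathbf c(\hat{\mathbf h}),\qquad \ln\hat{\mathbf u}-\ln\mathbf u^+=\eta\big(\mathbf c(\hat{\mathbf h})-\mathbf c(\mathbf h)\big).$$

Multiply the first relation by $\hat{\mathbf u}-\mathbf z$ and apply (5) twice to obtain

$$\begin{aligned}D(\mathbf z,\mathbf u^+)={}&(1-\lambda)D(\mathbf z,\mathbf u)-(1-\lambda)D(\hat{\mathbf u},\mathbf u)+D(\hat{\mathbf u},\mathbf u^+)\\&-\eta\,\mathbf c(\hat{\mathbf h})\cdot(\hat{\mathbf u}-\mathbf z)-\lambda\big(E(\hat{\mathbf u})-E(\mathbf z)\big).\end{aligned} \tag{16}$$

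Put $x=\eta\sqrt\ell\,\|\mathbf t(\hat{\mathbf f})-\mathbf t(\mathbf f)\|_2$, so that $x\le2\eta C$. Multiplying the second relation by $\hat{\mathbf u}-\mathbf u^+$ and using (3) gives

$$D(\hat{\mathbf u},\mathbf u^+)+D(\mathbf u^+,\hat{\mathbf u})\le x\,\|\hat{\mathbf u}-\mathbf u^+\|_1.$$

Applying (4) to the second term and completing the square, we find $D(\hat{\mathbf u},\mathbf u^+)\le x^2/2$.

Put $b=\frac12\|\hat{\mathbf u}-\mathbf u\|_1$ and $\zeta=\xi+\delta/2$. By (11) and (3),

$$x\le\tfrac12\|\hat{\mathbf h}-\mathbf h\|_1+\delta/2\le b+\zeta.$$

It follows that $x^2\le b^2+2x\zeta$. This is clear if $x<\zeta$, and otherwise follows from $(x-\zeta)^2\le b^2$. Hence

$$D(\hat{\mathbf u},\mathbf u^+)\le\tfrac18\|\hat{\mathbf u}-\mathbf u\|_1^2+\eta C(2\xi+\delta).$$

By (4) and $\lambda\le\frac12$, we also have $(1-\lambda)D(\hat{\mathbf u},\mathbf u)\ge\frac14\|\hat{\mathbf u}-\mathbf u\|_1^2$. Substituting both bounds in (16) gives (12). □

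**Proof of Theorem 1.** Feasibility and acyclicity follow from Lemma 2, because all loadings are on restricting subnetworks. Condition (13) holds for all large $n$. So $\bar{\mathbf h}^n\to\mathbf h^*$ by Lemmas 4 and 6. It remains to show that $\tilde{\mathbf h}^n\to\mathbf h^*$.

Let $A_p^*=\{a:f_{ap}(\mathbf h^*)>0\}$, and let $S^n$ be the set of routes in the subnetworks kept in main iteration $n$. For large $n$, every link of $A_p^*$ has $f_{ap}(\bar{\mathbf h}^n)\ge1/n$ and is kept. Thus $S^*\subseteq S^n$.

The inner iterations start from $\mathbf u^0=\Lambda^{S^n}(\mathbf y)$, where $\mathbf y$ is the vector that produced $\bar{\mathbf h}^n$. Removing routes only decreases the denominators in (6), so $u_r^0\ge\bar h_r^n$ on $S^n$. Therefore

$$D(\mathbf h^*,\mathbf u^0)\le D(\mathbf h^*,\bar{\mathbf h}^n)\to0.$$

In the inner iterations the loading is exactly $\Lambda^{S^n}$. Lemma 5 with $\lambda=\delta=\xi=0$ and $\mathbf z=\mathbf h^*$ shows that every accepted step satisfies

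$$D(\mathbf h^*,\mathbf u^+)\le D(\mathbf h^*,\mathbf u)-\tfrac18\|\hat{\mathbf u}-\mathbf u\|_1^2-\eta\,\mathbf c(\hat{\mathbf u})\cdot(\hat{\mathbf u}-\mathbf h^*). \tag{17}$$

By (2), $D(\mathbf h^*,\mathbf u)$ never increases. So all inner iterates $\mathbf u$ of main iteration $n$, including $\tilde{\mathbf h}^n$, satisfy

$$\tfrac12\|\mathbf u-\mathbf h^*\|_1^2\le D(\mathbf h^*,\mathbf u)\le D(\mathbf h^*,\bar{\mathbf h}^n)\to0. \tag{18}$$

Both candidates for $\mathbf h^n$ thus converge to $\mathbf h^*$. □

**Proof of Theorem 2.** By (3), $\|\mathbf c(\mathbf h)-\mathbf c(\mathbf h')\|_\infty\le\ell L\|\mathbf h-\mathbf h'\|_1$. The definition of $\Gamma$ then gives

$$|\Gamma(\mathbf h)-\Gamma(\mathbf h')|\le(C+2\ell L)\|\mathbf h-\mathbf h'\|_1. \tag{19}$$

By Lemmas 4 and 6 and the assumption $\theta\ge3B$,

$$\Gamma(\bar{\mathbf h}^n)\le\Omega/\theta+4B^{3/2}\theta^{-5/2}\le(\Omega+1)/\theta.$$

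Step 4 selects $\tilde{\mathbf h}^n$ only if its excess cost is at most $1/\theta$. So the bound holds for $\mathbf h^n$.

Test (11) can fail only if $2\ell\eta L>1$. Hence $\eta\ge\eta_0=1/\max\{1,4\ell L\}$ at all times, and the whole run has at most $\log_2(1/\eta_0)$ rejections. Since $\eta_0\le\eta\le1$, the stopping rule of the search phase gives

$$6\theta\ln\theta\le K_n\le1+6\theta\ln\theta/\eta_0. \tag{20}$$

Main iteration $n$ uses $4K_n+O(1)$ loadings, plus two for each rejection in its search phase. Summing over the main iterations gives the stated count. For the last claim, take the smallest power of two with $\theta\ge(\Omega+1)/\epsilon$. □

**Proof of Theorem 3.** We keep the notation of the two preceding proofs.

*Identification of the routes.* Let $\mathbf z=\mathbf z^\theta$ and $\mathbf f=\mathbf f(\mathbf z)$. By (9),

$$(\mathbf t(\mathbf f)-\mathbf t^*)\cdot(\mathbf f-\mathbf f^*)+\mathbf t^*\cdot(\mathbf f-\mathbf f^*)\le\Omega/\theta,$$

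and both terms on the left are nonnegative. Link flows are at most one, so (15) gives $|f_a-f_a^*|\le(\Omega/(m\theta))^{1/\gamma}$ for all $a\in A_1$. Thus $\mathbf z$ violates the constraints of the polyhedron

$$P=\{\mathbf h\in H:\ f_a(\mathbf h)=f_a^*\ \ \forall a\in A_1,\quad \mathbf t^*\cdot\mathbf f(\mathbf h)=\mathbf t^*\cdot\mathbf f^*\}$$

by $O(\theta^{-1/\gamma})$. This polyhedron contains $\mathbf h^*$. Each of its points has link costs $\mathbf t^*$ and minimizes total cost at these costs, so $P\subseteq H^*$.

By the theorem of Hoffman (1952), the distance from a point to a nonempty polyhedron is at most a fixed multiple of its largest constraint violation. Together with Lemma 1 and (14), this shows that the total flow of $\bar{\mathbf h}^n$ outside $S^*$ is $O(2^{-n/\gamma})$.

For large $n$, therefore, $f_{ap}(\bar{\mathbf h}^n)\ge1/n$ holds exactly for $a\in A_p^*$. At every node entered by a link of $A_p^*$, step 2 keeps precisely the approaches in $A_p^*$. Every destination of $p$ is such a node, and so is every tail other than $p$ of a link in $A_p^*$. Tracing routes backward from their destinations, we see that every route of $S^n$ from $p$ lies in $A_p^*$.

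Consider any route $r\in R_{pq}$ that lies in $A_p^*$. Node flows are at most one, so Lemma 2 gives $\bar h_r^n\ge d_{pq}\prod_{a\subseteq r}f_{ap}(\bar{\mathbf h}^n)$ for large $n$. In the limit $h_r^*>0$, that is, $r\in S^*$. Since $S^*\subseteq S^n$ was shown above, $S^n=S^*$ for all large $n$.

*An error bound.* Let $W$ be the linear space of vectors on $S^*$ of the form

$$\omega_r=b_{pq}+\sum_{a\subseteq r,\ a\in A_1}v_a\qquad(r\in S^*\cap R_{pq}).$$

Choosing a linear right inverse of the map $(\mathbf b,\mathbf v)\mapsto\boldsymbol\omega$, we obtain $\kappa>0$ such that each $\boldsymbol\omega\in W$ has a representation with $\|\mathbf v\|_2\le\kappa\|\boldsymbol\omega\|_1$.

Every weight vector $\mathbf y$ or $\hat{\mathbf y}$ in the algorithm is a linear combination of cost vectors. It is therefore a multiple of $\mathbf t^*$ plus a vector that vanishes outside $A_1$. At costs $\mathbf t^*$, all routes of $S^*$ between the same O-D pair have the same cost. So $\ln\Lambda^{S^*}(\mathbf y)\in W$, and the same holds for $\hat{\mathbf y}$. In particular $\ln\tilde{\mathbf h}^n\in W$ for large $n$. Since $W$ is closed and $\tilde{\mathbf h}^n\to\mathbf h^*$, also $\ln\mathbf h^*\in W$.

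Put $\mu=\frac12e^{-C}\min_{r\in S^*}h_r^*$, and consider an inner step for large $n$. By (18), $u_r\ge h_r^*/2$ on $S^*$. Since $0\le\hat y_r-y_r\le C$, we have $\hat u_r\ge e^{-C}u_r$. Thus $\mathbf u$, $\hat{\mathbf u}$, and $\mathbf h^*$ are all at least $\mu$ on $S^*$, and

$$\|\ln\hat{\mathbf u}-\ln\mathbf h^*\|_1\le\|\hat{\mathbf u}-\mathbf h^*\|_1/\mu.$$

Represent $\ln\hat{\mathbf u}-\ln\mathbf h^*\in W$ by a vector $\mathbf v$ as above, and put $\Delta=\big(\sum_{a\in A_1}(\hat f_a-f_a^*)^2\big)^{1/2}$. By (4), applied in both orders,

$$\|\hat{\mathbf u}-\mathbf h^*\|_1^2\le(\hat{\mathbf u}-\mathbf h^*)\cdot(\ln\hat{\mathbf u}-\ln\mathbf h^*)=\sum_{a\in A_1}v_a(\hat f_a-f_a^*)\le\frac\kappa\mu\,\|\hat{\mathbf u}-\mathbf h^*\|_1\,\Delta.$$

Because $\hat{\mathbf u}$ uses only routes of $S^*$, we have $\hat f_a=0$ whenever $f_a^*=0$. So (15) and $\mathbf t^*\cdot(\hat{\mathbf f}-\mathbf f^*)\ge0$ yield

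$$\mathbf c(\hat{\mathbf u})\cdot(\hat{\mathbf u}-\mathbf h^*)\ge m\Delta^2\ge\frac{m\mu^2}{\kappa^2}\,\|\hat{\mathbf u}-\mathbf h^*\|_1^2. \tag{21}$$

*The rate.* Let $\rho_0=\min\{\frac18,\ \eta_0m\mu^2/\kappa^2\}$. By (17) and (21), an accepted inner step decreases $D(\mathbf h^*,\mathbf u)$ by at least

$$\rho_0\big(\|\hat{\mathbf u}-\mathbf u\|_1^2+\|\hat{\mathbf u}-\mathbf h^*\|_1^2\big)\ge\frac{\rho_0}2\|\mathbf u-\mathbf h^*\|_1^2\ge\frac{\rho_0\mu}2\,D(\mathbf h^*,\mathbf u).$$

The last inequality uses $D(\mathbf h^*,\mathbf u)\le\sum_{r\in S^*}(h_r^*-u_r)^2/u_r$.

There are finitely many rejections in all, so for large $n$ all $K_n$ inner steps are accepted. With (18), this gives

$$D(\mathbf h^*,\tilde{\mathbf h}^n)\le(1-\rho_0\mu/2)^{K_n}$$

for large $n$. By (4), (19), and (20), we then have $\Gamma(\tilde{\mathbf h}^n)\le1/\theta$ for large $n$, so $\mathbf h^n=\tilde{\mathbf h}^n$.

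Finally, by (20) the number of loadings through the end of main iteration $n+1$ is at most a fixed multiple of $K_n$. If $n$ is the last iteration completed within $k$ loadings, $K_n$ is therefore at least a fixed fraction of $k$. Both bounds now follow from (4) and (19), after enlarging $M$ to cover the first iterations. □
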